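# A Quasi-Polynomial Time Approximation Scheme for Discrete Lot-Sizing with Stationary Changeover and Setup Costs and a Common Holding Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single machine discrete lot-sizing problem with changeover costs, with $T$ periods and any number of products. Suppose that changeover and setup costs depend on the product but not on the period, and that all products have the same nonnegative holding costs. For every fixed $\varepsilon>0$ we find a schedule within a factor $1+\varepsilon$ of the optimum in quasi-polynomial time, without relaxing any capacity or due date. The model contains the offline reordering buffer problem with arbitrary color weights. For that problem the best published guarantees we know are a large constant for equal weights and a growing function for general weights. We also show that our problem becomes NP-hard to approximate within some constant if there are two different holding rates, or if setup or changeover costs depend on both the product and the period.

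---

A machine that serves many products can avoid changeovers only by building inventory, and it can build inventory only when it has time to spare. All products compete for this spare time. A long run of one product today may therefore force short runs of other products much later.

Dynamic programming handles this interaction by recording the inventory of every product, so its running time is exponential in the number of products. Sastry (1991), following Magnanti and Vachani (1990), used cutting planes instead. That study solved its test problems without branching, using constant changeover and setup costs and a common holding rate. It closed by suggesting a search for cost structures under which its inequalities give integer solutions. With many products, however, even the tested cost structure is NP-hard. We therefore ask which cost structures allow us to come arbitrarily close to the optimum without an exponential dependence on the number of products.

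We show that the tested structure does, even if each product has its own changeover cost and its own setup cost. At the price of a small fraction of additional changeovers, any schedule can be put into a form in which a dynamic program may forget the individual inventories. For fixed $\varepsilon$, a state of this program has only polylogarithmically many bits.

Section 1 reviews earlier work, and section 2 states the model and the main theorem. Section 3 reformulates the problem. Sections 4 and 5 describe the special form and show that it costs little, and section 6 gives the algorithm. Section 7 treats other cost structures.

## 1. Literature

Glassey (1968) studied the problem of minimizing the number of changeovers, and Gascon and Leachman (1988) gave a dynamic program for more general costs. Fleischmann (1990) used Lagrangean relaxation. Polyhedral results appear in Magnanti and Vachani (1990), Sastry (1991), van Hoesel and Kolen (1994) and Magnanti and Sastry (2002). These papers aim at exact solutions and strong bounds.

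Performance guarantees have been studied for a special case under a different name. In the *reordering buffer problem* of Räcke, Sohler and Westermann (2002), a sequence of $n$ colored items passes through a buffer of size $k$. The $t$-th output item must be one of the first $t+k-1$ input items. Each maximal block of color $p$ in the output costs $K_p$.

The offline problem is NP-hard even for equal weights (Chan, Megow, Sitters and van Stee 2012; Asahiro, Kawahara and Miyano 2012). For equal weights, Avigdor-Elgrabli and Rabani (2013) found a constant factor approximation, and Im and Moseley (2014) reduced the constant to about 66. For general weights, Im and Moseley (2015) obtained the factor $O(\log\log\log k\gamma)$, where $\gamma$ is the ratio of the largest weight to the smallest. These algorithms run in polynomial time. To our knowledge no approximation scheme was known, even in quasi-polynomial time.

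We borrow two general ideas. One is to spend a small part of the objective on slack that pays for simplifying a load profile. It comes from the scheme of Bansal, Chakrabarti, Epstein and Schieber (2006) for unsplittable flow on a path; see Höhn, Mestre and Wiese (2018) for the covering version. The other is the shifting argument of Hochbaum and Maass (1985) and Baker (1994). In unsplittable flow, each task is a single decision about a given interval. Here the lots of a product form a chain in which each decision changes the size of the next lot. Our main task is to cut these chains at places that the algorithm can recognize without remembering its decisions.

## 2. Problem Formulation

There are $P$ products and $T\ge4$ periods. In each period the machine produces one unit or nothing. The demands $d_{pi}$ are nonnegative integers. Let $w_{pi}$, $y_{pi}$ and $z_{pi}$ be the binary production, setup and changeover variables, with $y_{p0}=0$. The problem is

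$$\text{(CSP)}\qquad \text{Minimize } U=\sum_{p=1}^P\sum_{i=1}^T\,(h_{pi}w_{pi}+s_{pi}y_{pi}+K_{pi}z_{pi})\tag{1}$$

subject to

$$\sum_{j\le i}w_{pj}\ge\sum_{j\le i}d_{pj}\quad\text{for all }p,i,\text{ with equality for }i=T,\tag{2}$$

$$w_{pi}\le y_{pi},\qquad z_{pi}\ge y_{pi}-y_{p,i-1},\qquad \sum_{p'} y_{p'i}\le1\quad\text{for all }p,i.\tag{3}$$

A feasible solution is a *schedule*. Let $C(S)$ be the changeover part of the cost $U(S)$ of a schedule $S$. Let $n_p\ge1$ be the total demand for product $p$, and let $n=\sum_pn_p$. We assume that a schedule exists, so $P\le n\le T$. Logarithms have base 2.

**Cost Condition.** *For all $p$ and $i$ we have $K_{pi}=K_p\ge0$, $s_{pi}=s_p\ge0$ and $h_{pi}=h_i$, where $h_1\ge\dots\ge h_T\ge0$.*

Here $h_i-h_{i+1}$ is the cost of holding one unit from period $i$ to period $i+1$.

**Theorem 1.** *Suppose that the cost condition holds, and let $0<\varepsilon\le1$. In time*

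$$2^{(\varepsilon^{-1}\log T)^{O(1/\varepsilon)}}$$

*times a polynomial in the input length, we can find a schedule $S$ such that*

$$U(S)\le U(S^*)+\varepsilon\,C(S^*)$$

*for every schedule $S^*$.*

The error involves only the changeover cost. Hence the factor $1+\varepsilon$ also holds if we subtract a constant from (1) so as to charge only for inventory actually held.

**Corollary 1.** *The offline reordering buffer problem, with any buffer size and any nonnegative color weights, has a quasi-polynomial time approximation scheme. Neither this problem nor CSP under the cost condition is APX-hard, unless every problem in NP can be solved in quasi-polynomial time.*

## 3. Orders and Plans

In sections 3 through 6 we number the periods backwards. A unit of demand *arrives* in the period in which it is due. Constraint (2) then says that each unit is produced in its arrival period or later. Let $A_p(t)$ be the number of units of $p$ that arrive by period $t$. Production in period $t$ costs $g_t=h_{T+1-t}$, which is nondecreasing in $t$. Each maximal interval of setup for $p$ still costs $K_p$.

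*Point* $b$ is the instant between periods $b$ and $b+1$. The interval $(\alpha,\beta]$ consists of the periods $\alpha+1,\dots,\beta$.

**Steps and orders.** We partition $(0,T]$ into intervals called *steps*, and label some steps with one product each. An *order* is a triple $(p,\alpha,\beta)$ of one of two kinds.

- A *run* is a step $(\alpha,\beta]$ with label $p$.
- A *point order* has $\alpha=\beta$, and this point is an endpoint of a step.

In both cases the order *ends* at $\beta$. Several products may have point orders at the same point. We sort orders lexicographically by $(\alpha,\beta)$, which makes both $\alpha$ and $\beta$ nondecreasing.

**Covering.** The order $(p,\alpha,\beta)$ *covers* a unit of $p$ in period $t$ if $t>\alpha$ and the unit arrives by period $\min(t,\beta)$. A unit of $p$ that arrives in period $a$ belongs to the *lot* of the first order of $p$ with $\beta\ge a$. If any order covers the unit in period $t$, then this first order does.

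**Plan.** A *plan* consists of steps, labels, point orders and a set of $n$ *busy* periods. The other periods are *idle*. Let $W(t)$ be the number of busy periods up to $t$. We require that

$$W(t)\le\text{the number of units covered in period }t\qquad\text{for all }t.\tag{4}$$

The cost of a plan is the constant $\sum_ps_pn_p$, plus $K_p$ for each order of $p$, plus $g_t$ for each busy period $t$, plus $s_p$ for each idle period in a run of $p$.

The busy periods are not assigned to products. Thus (4) involves only the total number of covered units.

**Proposition 1.** *(a) Each schedule $S^*$ gives a plan without point orders that costs at most $U(S^*)$, and whose orders cost at most $C(S^*)$.*

*(b) Each plan can be converted in polynomial time into a schedule of no greater cost.*

**Proof.** (a) Take as steps the maximal intervals with a constant setup state, labeled by the product set up, if any. Take the production periods as busy. Every unit produced by period $t$ is covered in period $t$, so (4) holds. The cost bounds follow from the definitions.

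(b) By (4) with $t=T$, every unit is covered in period $T$. List the units lot by lot, and by arrival within each lot. Let $\rho_k$ be the first period in which the $k$-th unit is covered. For a unit with arrival period $a$ in the lot of $(p,\alpha,\beta)$, this period is $\max(\alpha+1,a)$. Hence $\rho_k$ is nondecreasing in $k$. If $\tau_k$ is the $k$-th busy period, then (4) gives $\rho_k\le\tau_k$.

Produce unit $k$ in period $\sigma_k$, where $\sigma_k=\tau_k$ if the unit is first in its lot, and $\sigma_k=\max(\sigma_{k-1}+1,\rho_k)$ otherwise. By induction $\rho_k\le\sigma_k\le\tau_k$, and $\sigma_k$ is strictly increasing. Keep the machine set up from the first to the last unit of each lot. This is a schedule, and its changeover and production costs are at most those of the plan.

It remains to count the periods with a setup but no production. The lot of a point order is produced without interruption. Consider the lot of a run, with first unit $k_0$. If it is interrupted, let $k$ be the unit that follows the last interruption. Then $\sigma_k=\rho_k$, and the interruptions last

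$$\rho_k-\tau_{k_0}-(k-k_0)$$

periods in total. The periods $\tau_{k_0},\dots,\rho_k$ lie in the run. At most $k-k_0+1$ of them are busy in the plan, since $\rho_k\le\tau_k$. So the plan pays $s_p$ for at least as many idle periods as the schedule does. □

## 4. Frames and Certificates

To motivate the construction, suppose that some units of a product are waiting and that a large batch of the same product will arrive later. Suppose also that we enforce a rule under which large batches are ordered promptly. We can then count on the waiting units being covered soon after the batch arrives. When the batch does arrive, we need not remember them, because the rule makes us place the order anyway. We apply this idea at many scales at once.

Fix the parameters

$$m=\lceil18/\varepsilon\rceil,\qquad H=\lceil2\log T\rceil+m+2,\qquad q=\lceil24H(H+1)/\varepsilon\rceil,$$

$$G=13Hq^2,\qquad \Delta=\lceil2G\log T\rceil+3,\qquad \theta_j=G^j/T.$$

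Let $K=\max_pK_p$. For $i=1,\dots,\lceil\log T\rceil$, the products with $2^{-i}K<K_p\le2^{1-i}K$ form a *class*. The remaining products form one last class, in which $K_p\le K/T$. In this section and the next we consider a single nonempty class.

### 4.1 Frames

A *frame* consists of an offset $r\in\{1,\dots,m\}$ and a rooted tree with the following properties.

- The root is the interval $(0,T]$ and has level 0. All leaves have level $H$.
- The children of a node partition it into at most $\Delta$ nonempty intervals, ordered from left to right. A node may have only one child.
- Each node has at most $\Delta$ *marks*. These are points of its interval, and they include its two endpoints.
- Each node has a *list* of at most $\Delta$ runs of products of the class, all contained in the node.

The frame *fits* a set of labeled steps if every mark is an endpoint of a step and every listed run is a step with the stated label.

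Every node counts as its own ancestor and descendant. A node is *visible from* $v$ if it is a descendant of some ancestor $w$ of $v$ and lies at most $m+2$ levels below $w$.

The *cut levels* are the levels $j\equiv r\pmod m$ with $1\le j\le H-2$. The next three definitions refer to a fixed product $p$.

**Active node.** The root is *active*. A node on a cut level $j$ is *active* if at least $\theta_{j+1}$ units of $p$ arrive in it, and *inactive* otherwise. Other nodes are neither. Since the thresholds increase, an inactive node has no active descendant. Every period lies in an inactive node, because some cut level $j$ exceeds $2\log T$, and then $\theta_{j+1}>T$.

**Deadline.** Let $v$ be active on cut level $j$. Its *deadline child* is the first child by whose end at least $\theta_{j+1}$ units of $p$ have arrived in $v$. The right endpoint of this child is the *deadline* $e(v)$.

**Piece.** List the active nodes in preorder, that is, parents before children and from left to right. The node $v'$ that follows $v$ in this list is its *successor*. The *piece* of $v$ is $(c,c']$, where $c$ and $c'$ are the left endpoints of $v$ and $v'$. If there is no successor, then $c'=T$. Pieces may be empty, and they partition $(0,T]$.

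**Lemma 1.** *Let $v$ be active with piece $(c,c']$.*

*(a) The successor of $v$, if there is one, and its children are visible from $v$.*

*(b) Let $t\in(c,c']$, and let $u$ be the inactive node of smallest level $j$ that contains $t$. Then $u\subseteq(c,c']$, and every node of level at most $j+2$ that contains $t$ is visible from $v$.*

**Proof.** (a) Let $w$ be the nearest active proper ancestor of $v'$. It is at most $m$ levels above $v'$. In preorder, $v$ equals $w$ or lies between $w$ and $v'$. Hence $w$ is an ancestor of $v$.

(b) An active node that starts strictly inside $u$ would be a descendant of $u$, which is impossible. So neither $c$ nor $c'$ is strictly inside $u$, and $u\subseteq(c,c']$.

Let $w$ be the nearest active ancestor of $u$. It is at most $m$ levels above $u$. Since $w$ starts before $c'$, it does not come after $v$ in preorder. Since it also ends after $c$, it is an ancestor of $v$. □

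### 4.2 Certificates

A *certificate* consists of a frame and a choice of point orders for each product $p$ and each node $v$ that is active for $p$. These are orders of $p$. They must be placed in the piece $(c,c']$ of $v$, at marks of nodes visible from $v$.

The *known orders* of the piece are these point orders and the runs of $p$ listed in nodes visible from $v$. We impose the following condition.

**Deadline Condition.** *If $v$ is not the root and $e(v)\le c'$, then some known order ends in $(c,e(v)]$.*

A unit of $p$ that arrives in the piece is *certified* in period $t$ if either

- a known order of the piece covers it in period $t$, or
- the successor $v'$ exists and $t>e(v')$.

**Lemma 2.** *Suppose that the frame fits the steps. A unit that is certified in period $t$ is covered in period $t$ by a run or by a point order of the certificate.*

**Proof.** It suffices to show that for every active node $v$ other than the root, some order of $p$ ends in $(c,e(v)]$. We use induction in reverse preorder.

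If $e(v)\le c'$, the deadline condition applies. Otherwise the successor $v'$ starts before $e(v)$, so it is a proper descendant of $v$. It lies in a child of $v$ that ends by $e(v)$. By induction, an order ends in $(c',e(v')]\subseteq(c,e(v)]$. □

## 5. Existence of a Good Certificate

**Proposition 2.** *Consider a plan without point orders in which the class has $M$ runs. We can keep some of these runs, remove the labels of the others, and find a certificate such that:*

*(a) its frame fits the resulting steps;*

*(b) its point orders consist of at most one order for each removed run, of the same product, and at most $\varepsilon M/3$ further orders;*

*(c) in every period it certifies at least as many units as the $M$ original runs cover.*

We first add a few orders to create slack. We then spend the slack on making the remaining orders visible.

### 5.1 Creating Slack

Cut $(0,T]$ at the left endpoints of the second, third, …, $M$-th runs of the class. This gives $M$ *slots*, each containing one run of the class. All nodes will be unions of slots. For a period $t$ in a node $u$, let $N_u(t)$ be the number of slots of $u$ up to and including the slot of $t$.

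Given a set of orders, the *backlog* of $p$ at point $b$ consists of the units of $p$ with arrival period $a\le b$ for which no order of $p$ ends in $[a,b]$. We use the same word for the number of these units. Adding orders can only reduce a backlog.

**Lemma 3.** *Let $O_0$ be the set of the $M$ runs. There are sets of orders $O_0\subseteq O_1\subseteq\dots\subseteq O_H$ and a tree with marks, as required for a frame, such that all marks are endpoints of slots and the following hold.*

*(a) Under $O_j$, every backlog at either endpoint of a node of level $j$ is less than $\theta_j$.*

*(b) The set $O_j\setminus O_{j-1}$ consists of at most $4M/q$ point orders. If $(p,b,b)$ is one of them, then $b$ is a mark of the level $j$ node that contains period $b$, and the backlog of $p$ at $b$ under $O_{j-1}$ is at least $\theta_j$.*

*(c) Let $\gamma(t)$ be the number of units covered in period $t$ by $O_H$ but not by $O_0$. If a node $u$ of level $j$ contains $t$ and $N_u(t)>q^2$, then*

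$$\theta_jN_u(t)\le3q^2(\gamma(t)+1).\tag{5}$$

**Proof.** We build the tree level by level. At the root, (a) holds because the backlogs at $0$ and $T$ vanish. Also (5) holds because $\theta_0M\le1$.

Let $v$ have level $j-1$. We form its children from left to right. Suppose that a child $u$ starts after $N'$ slots of $v$. We extend $u$ slot by slot, and inspect it for the first time when it has $\max(q^2,\lfloor N'/G\rfloor)$ slots. Whenever we reach the end of $v$, we close $u$ there without an inspection.

Consider an inspection at point $b$, when $u$ has $N$ slots. Mark $b$ and let $a=\lfloor N/q^2\rfloor\ge1$. Let $B$ be the set of products whose backlog at $b$ under $O_{j-1}$ is at least $\theta_j$.

1. If $|B|\le2qa$, add a point order at $b$ for every product in $B$, and close $u$.
2. Otherwise choose $a$ products in $B$ that have no run in the next $qa$ slots. This is possible because at most $qa$ products have such a run. Add a point order at $b$ for each chosen product, and inspect again after $qa$ more slots.

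*Size of the tree.* Each child other than the last has at least $N'/(2G)$ slots. Since $(1+1/(2G))^{2G}\ge2$, there are at most $2G\log T+2$ children. Similarly $qa\ge N/(2q)$, so a node has at most $2q\log T+1$ inspections. Thus the numbers of children and of marks are at most $\Delta$.

*Property (a).* A node is closed either by rule 1 or at the end of its parent. In the second case all backlogs are already less than $\theta_{j-1}$. Each left endpoint is $0$ or the right endpoint of another node of the same level.

*Property (b).* Suppose that $u$ finally has $\bar N$ slots. Rule 1 adds at most $2\bar N/q$ orders. Each use of rule 2 adds $a$ orders and is followed by $qa$ slots of $u$, except possibly the last use, which adds at most $\bar N/q^2$ orders. The total is at most $4\bar N/q$. Summing over the level gives the bound. The other assertions hold by construction.

*Property (c).* Suppose first that no inspection of $u$ precedes period $t$. Since $N_u(t)>q^2$, we have $N_u(t)\le N'/G\le N_v(t)/G$. Hence $N_v(t)>q^2$ and $\theta_jN_u(t)\le\theta_{j-1}N_v(t)$. So (5) for $u$ follows from (5) for $v$.

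Otherwise the last inspection before $t$ used rule 2. In period $t$, the backlogs of the $a$ chosen products are covered by the new orders and not by $O_0$. Therefore $\gamma(t)\ge a\theta_j$. Moreover

$$N_u(t)\le N+qa\le q^2(a+1)+qa\le3q^2a,$$

and (5) follows. □

We call the orders in $O_H\setminus O_0$ *extra orders*. There are at most $4HM/q$ of them. For the rest of this section, lots and backlogs refer to $O_H$ unless we say otherwise. Nothing constructed so far depends on the offset $r$.

### 5.2 Proof of Proposition 2

We use the tree and marks of Lemma 3. We describe the construction for an arbitrary offset $r$, and choose $r$ in step 4.

**1) The runs.** Let $Q$ be a run of product $p$. Let $j$ be the smallest level of a node that contains $Q$ and is inactive for $p$. Let $u(Q)$ be the node of level $j+2$ that contains $Q$.

Each unit in the lot of $Q$ either belongs to the backlog at the start of this inactive node or arrives in it. Hence

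$$|\text{lot of }Q|<\theta_j+\theta_{j+1}\le2\theta_{j+1}.\tag{6}$$

We keep $Q$ if it is among the first $q^2$ runs of $u(Q)$. Otherwise we remove it and place a point order of $p$ at the right endpoint of $u(Q)$. By Lemma 1(b), the node $u(Q)$ lies in the piece of $p$ that contains $Q$ and is visible from the node of that piece. So this point order is allowed.

The list of each node consists of the kept runs among its first $q^2$ runs. This gives a frame that satisfies (a). Every kept run is a known order of the piece of its product that contains it.

**2) The extra orders.** Let $(p,b,b)\in O_i\setminus O_{i-1}$. Let $j$ be the smallest level of a node that contains period $b$ and is inactive for $p$.

Suppose that $i\ge j+2$. By Lemma 3(a), the backlog of $p$ at $b$ under $O_{i-1}$ is then less than $\theta_j+\theta_{j+1}\le\theta_i$. This contradicts Lemma 3(b). Hence $i\le j+1$, and by Lemma 1(b) the order is allowed in the piece that contains $b$. We include every extra order in the certificate.

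**3) The deadline condition.** Let $v$ be active for $p$ on cut level $j$, with left endpoint $c$. At least $\theta_{j+1}$ units of $p$ arrive in $(c,e(v)]$. By Lemma 3(a), the backlog at $e(v)$ is less than $\theta_{j+1}$. So the first order of $p$ in $O_H$ that ends after $c$ ends by $e(v)$. Denote this order by $Q(p,v)$.

If $e(v)\le c'$, then $Q(p,v)$ lies in the piece of $v$. If it is an extra order or a kept run, it is a known order. If it is a removed run $Q$, then $u(Q)$ has level greater than $j+1$ and lies in the same child of $v$ as $Q$. So the replacing point order also ends by $e(v)$. In all cases the deadline condition holds.

**4) Safety orders.** Consider a nonempty piece $(c,c']$ of $p$ whose node has a successor $v'$, of level $j$. Let $Q=Q(p,v')$. We call the piece *safe* if $Q$ is a run and at least one of the following holds:

- (i) the backlog of $p$ at $c'$ is less than $\theta_{j-1}$;
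- (ii) $Q$ lies in the deadline child of $v'$.

If the piece is not safe, we give it a point order at $c'$. This is allowed by Lemma 1(a). We now count these *safety orders*.

An order $Q$ equals $Q(p,v')$ for at most one node $v'$ on each level, because it ends in $v'$. So the extra orders account for at most $H\cdot4HM/q$ safety orders.

Suppose that $Q$ is a run and that (i) and (ii) both fail. The lot of $Q$ contains the backlog at $c'$, which is at least $\theta_{j-1}$ and less than $\theta_j$. Its other units arrive in $v'$ before the deadline child, so there are fewer than $\theta_{j+1}$ of them. Therefore

$$\theta_{j-1}\le|\text{lot of }Q|<\theta_{j+2}.$$

For a given run this holds for at most three values of $j$. Each level is a cut level for at most one offset, and the lots do not depend on the offset. Summed over all $m$ offsets, the runs therefore account for at most $3M$ safety orders. We choose an offset for which they account for at most $3M/m$.

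The total number of extra orders and safety orders is at most

$$\frac{4H(H+1)M}{q}+\frac{3M}{m}\le\frac{\varepsilon M}{3}.$$

This proves (b).

**5) The lost units.** Fix a period $t$. Call a unit *lost* if $O_H$ covers it in period $t$ but it is not certified in period $t$. To prove (c), it suffices to show that at most $\gamma(t)$ units are lost.

Consider a lost unit of $p$ that arrives in the piece $(c,c']$ and belongs to the lot of $Q=(p,\alpha,\beta)$. Then $Q$ covers it in period $t$. So $\alpha<t$, and $Q$ is not a known order of the piece. We will charge the unit to a pair $(Q,u)$ such that

$$u\text{ contains period }t\text{ and the run }Q,\text{ and }Q\text{ is not among the first }q^2\text{ runs of }u.\tag{7}$$

*Case $\beta\le c'$.* Here $Q$ lies in the piece. By steps 1 and 2 it is a removed run. Its replacement certifies the unit in all periods after $u(Q)$, so $t\in u(Q)$. We take $u=u(Q)$, and (7) holds. If $u$ has level $i$, then by (6) fewer than $2\theta_{i-1}$ units are charged to $(Q,u)$ in this way.

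*Case $\beta>c'$.* Here the successor $v'$ exists, the unit belongs to the backlog at $c'$, and $Q=Q(p,v')$. Since $c'$ is an endpoint of a slot, $c'\le\alpha<t$. As the unit is not certified, the piece is safe and $t\le e(v')$.

Let $j$ be the level of $v'$. If (i) holds, take $u=v'$. Otherwise take $u$ to be the deadline child of $v'$. In both cases $u$ contains $Q$ and $t$. If $u$ has level $i$, then the backlog at $c'$ is less than $\theta_{i-1}$. This follows from (i) when $i=j$, and from Lemma 3(a) when $i=j+1$.

Suppose that $Q$ were among the first $q^2$ runs of $u$. Since $v'$ is active, $u(Q)$ is a descendant of $u$. So $Q$ would also be among the first $q^2$ runs of $u(Q)$, and it would be kept and listed in $u$. By Lemma 1(a) it would be a known order of the piece, which is a contradiction. Hence (7) holds.

*Counting the charges.* Let $u$ have level $i$. A pair $(Q,u)$ can be charged in three ways: by the first case, by the second case with $v'=u$, and by the second case with $v'$ the parent of $u$. So it receives at most $4\theta_{i-1}$ units.

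If any pair $(Q,u)$ is charged, then $N_u(t)>q^2$ by (7) and $\alpha<t$. Also, at most $N_u(t)$ runs of $u$ have $\alpha<t$. By (5), the number of units charged to pairs with node $u$ is at most

$$4\theta_{i-1}N_u(t)\le\frac{12q^2}{G}\,(\gamma(t)+1).$$

Each of the levels $1,\dots,H$ has one node that contains $t$. Since $G=13Hq^2$, fewer than $\gamma(t)+1$ units are lost. The number of lost units is an integer, so it is at most $\gamma(t)$. □

## 6. The Dynamic Program

We describe a procedure that builds a plan, and a certificate for each class, through a sequence of choices. It pays for its choices as it goes and uses little memory. The possible contents of its memory are the states of the dynamic program.

The *view* of a frame in period $t$ is the set of nodes visible from the leaf that contains $t$, together with their marks and lists. It has at most $(H+1)\Delta^{m+3}$ nodes. A node is in the view exactly during its ancestor $m+2$ levels above it, or throughout if there is no such ancestor. We can therefore generate any frame from left to right, choosing each node when it enters the view and forgetting it when it leaves.

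The memory holds $t$, $W(t)$, the current step with its label, and loop counters. For each class it also holds the offset, the view, and a function $F$ on the periods $t,\dots,T$. This function counts the certified units of the pieces processed so far. Initially we choose the offsets and set each $F=0$. In period $t=1,\dots,T$ we do the following.

1. If no step is in progress, choose a step $(t-1,\beta]$ and possibly a label $p$. Pay $K_p$ if it has label $p$.
2. Update the view of each class. Reject if a mark in a view lies strictly inside the current step. Also reject if a listed run in a view contains $t$ but is not the current step with its label.
3. For each class, consider in turn each node $v$ with left endpoint $t-1$ and each product $p$ for which $v$ is active. Find the piece and the deadlines. Choose point orders for the piece that satisfy the deadline condition, and pay $K_p$ for each. For every $t'\ge t$, add to $F(t')$ the number of units of the piece that are certified in period $t'$.
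4. Choose whether $t$ is busy. Pay $g_t$ if it is busy, and $s_p$ if it is idle and the current step has label $p$. Reject if $W(t)$ exceeds the sum of the values $F(t)$ over the classes.

At the end we accept if $W(T)=n$, and pay $\sum_ps_pn_p$.

Step 3 needs only the view, the offset and the input. Whether a node is active depends only on its interval and level. By Lemma 1(a), the successor of $v$ is the first visible active node after $v$ in preorder, and its children are visible. If there is no such node, then $v$ has no successor. In particular, step 3 needs no information about the point orders chosen earlier for $p$.

**Lemma 4.** *Suppose that the frame of a class fits the steps. At every stage of period $t$, the marks and the endpoints of listed runs in the view divide the periods $t,\dots,T$ into intervals. On each of these, $F$ is either a constant or a constant plus one of the functions $A_p$.*

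**Proof.** Consider a processed piece $(c,c']$ of product $p$, with node $v$. The marks and the endpoints of listed runs visible from $v$ divide the horizon into intervals. By Lemma 1(a), these points include the deadline of the successor. The number of certified units of the piece is constant on each interval, except on a listed run of $p$ inside the piece. There it equals $A_p(\cdot)-A_p(c)$. Such a run is a step, and a step has one label and lies in one piece of that product. So on any step at most one piece contributes a nonconstant term.

Now let $b\ge t$ be one of these dividing points. It belongs to a node at most $m+2$ levels below some ancestor $w$ of $v$. The node $w$ starts before period $t$ and ends at or after $b$, so it contains $t$. Hence $b$ is still in the view. □

We store $F$ in this form, and reject if that is not possible. The constants are integers of absolute value at most $T$. There are $O(\log T)$ classes, so the memory has

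$$O\big(H\Delta^{m+4}\log^2T\big)=(\varepsilon^{-1}\log T)^{O(1/\varepsilon)}$$

bits. Each single choice can be described within the same bound.

**Proof of Theorem 1.** Form a directed graph whose vertices are the memory states and whose arcs are the choices, with the payments as lengths. The graph is acyclic. We can find a shortest path to acceptance within the stated time.

An accepting path defines labeled steps, busy periods and a certificate for each class. The tests in step 2 ensure that all frames fit the steps. By step 4 and Lemma 2, condition (4) holds. So the path defines a plan whose cost is the length of the path. Proposition 1(b) converts this plan into a schedule of no greater cost.

Conversely, let $S^*$ be any schedule. Take the plan of Proposition 1(a) and apply Proposition 2 to each class, keeping the same step boundaries and busy periods. By Proposition 2(a), Proposition 2(c) and Lemma 4, the resulting choices form an accepting path.

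Replacing a run by a point order does not increase the cost, so only the further orders of Proposition 2(b) matter. In each class other than the last, the changeover costs differ by a factor of at most 2. The further orders of these classes therefore cost at most $\frac23\varepsilon C(S^*)$ in total. Those of the last class cost at most

$$\frac{\varepsilon T}{3}\cdot\frac KT\le\frac\varepsilon3\,C(S^*),$$

because every product needs at least one changeover. Hence the path has length at most $U(S^*)+\varepsilon C(S^*)$. □

**Proof of Corollary 1.** Let $T=n$, let the colors be the products, and let $s=h=0$. In reversed time, let the $i$-th input item arrive in period $\max(1,i-k+1)$. The feasible production sequences are then exactly the feasible output sequences of colors, with the same costs. Theorem 1 gives the scheme. An APX-hard problem is NP-hard to approximate within some constant factor, which gives the last statement. □

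## 7. Other Cost Structures

Proposition 1 lets us move production between products without regard to the exact periods it occupies. If the costs can tie a product to a particular period, this freedom disappears and a packing problem remains. We now return to the original direction of time.

**Theorem 2.** *There is a constant $\eta>0$ such that it is NP-hard to approximate CSP within a factor $1+\eta$ in each of the following cases.*

*(a) All changeover costs are 1 and all setup costs are 0. Each product has one of two constant holding rates, charged on the inventory actually held.*

*(b) All changeover costs are 1, $h=0$, and the setup costs depend on the product and the period.*

*(c) We have $s=h=0$, and the changeover costs depend on the product and the period.*

**Proof.** An instance of three-dimensional matching has three disjoint sets of $\nu$ elements each, and $\mu$ triples with one element from each set. Petrank (1994) showed that for some constants $B$ and $0<\eta_0<1$ the following task is NP-hard. Given an instance in which each element is in at most $B$ triples, decide whether there are $\nu$ disjoint triples or at most $(1-\eta_0)\nu$. We may assume that every element is in some triple and that $\mu>\nu$, since other instances are easy. Note that $\mu\le B\nu$.

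Number the elements $1,\dots,3\nu$, and let

$$Z=3(3\nu)^3+1,\qquad L=3\mu Z^3,\qquad a_i=L+i+i^2Z+i^3Z^2.$$

The horizon has a *window* of $a_i+a_j+a_k$ periods for each triple $\{i,j,k\}$. Each window is followed by one *separator* period. Thus $T$ is polynomial in $\nu$.

There are $3\nu+1$ *ordinary* products, with all their demand in period $T$. Product $i$ has demand $a_i$. A *filler* product has demand equal to the total window length minus $\sum_ia_i$, which is positive. Each separator also has its own *blocking* product, with one unit due in that period. The total demand is $T$, so every period is used.

All changeovers cost 1 and all other costs are 0, with one exception that depends on the case.

- In case (a), each blocking product has holding rate $5\mu$.
- In case (b), each blocking product has setup cost $5\mu$ outside its separator.
- In case (c), each blocking product has changeover cost $5\mu$ outside its separator.

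In each case, a schedule that costs less than $5\mu$ produces every blocking unit in its own separator.

If there are $\nu$ disjoint triples, we produce their elements in their windows and use the filler in the other windows. The cost is $\mu+3\nu+(\mu-\nu)=2\mu+2\nu$.

Now suppose that there are at most $(1-\eta_0)\nu$ disjoint triples, and consider a schedule that costs less than $5\mu$. Form a bipartite graph that joins each ordinary product to the windows in which it is produced. Each edge requires its own changeover.

In a component without the filler, the total demand equals the total window length. On each side of this equation, the terms $a_i-L$ add up to less than $L$. So a component with $b$ windows has exactly $3b$ products. If $b=1$, comparing digits in base $Z$ shows that these three products have the same first three power sums as the triple of the window. They therefore form that triple.

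Hence the number $\nu_1$ of components without the filler that have one window is at most $(1-\eta_0)\nu$. Every other component without the filler has at least six products. So the graph has at most $1+\nu_1+(\nu-\nu_1)/2$ components. It has $3\nu+1+\mu$ vertices, and therefore at least $\mu+2\nu+\eta_0\nu/2$ edges.

Adding the blocking products, the schedule costs at least $2\mu+2\nu+\eta_0\nu/2$. This number is less than $5\mu$, so it bounds the cost of every schedule. Any $\eta<\eta_0/(4B+4)$ proves the theorem. □

## 8. Conclusions

With stationary changeover and setup costs and a common holding cost, the multi-product problem can be solved to any fixed accuracy in quasi-polynomial time. The same holds for the weighted reordering buffer problem. By Theorem 2, the scheme does not extend to two holding rates, or to general setup or changeover costs, unless NP has quasi-polynomial time algorithms.

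The exponent in our running time is far too large for practical use, and we have not obtained a polynomial time approximation scheme. Our dynamic program keeps information on all $O(\log T)$ levels of a frame at once. Whether this can be avoided is the main question that remains.
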